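\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}_n}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\reg}{reg}

\title{A Short Convergence Proof for Balancing Creativity and Reality\\ in Softmax Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model should follow its data in some tasks and produce varied output in others. Sinha, Song and Zhou model this trade-off by a regularized softmax regression problem with an entropy term. Their main theorem states that, from a good initial point $x_0$, the minimizer $x^*$ can be found to accuracy $\epsilon$ in $\log(\|x_0-x^*\|_2/\epsilon)$ iterations of nearly input sparsity time.

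We give a short proof. Entropy is largest at the origin, which confines the minimizer to a small ellipsoid. On this ellipsoid the Hessian is almost constant, so one sketch of the regularizer gives a contraction. This argument needs no Lipschitz bound on the Hessian, and it also gives convergence from the origin.

It yields the stated running time whenever the accuracy, or else the scale of the input, is quasi-polynomially bounded. A brief supplement covers all remaining inputs using a unit-cost floor operation. Without that operation, these inputs incur a one-time cost that is logarithmic in their scale.
\end{abstract}

\section{Introduction}

Large language models generate text by sampling from a softmax distribution. A distribution that stays close to the training data suits factual questions, while a flatter one suits tasks such as writing fiction. Sinha, Song and Zhou \cite{ssz23} express these two goals through a single softmax unit.

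\begin{definition}[Informal version of Definition~\ref{def:loss}]
Given $A\in\R^{n\times d}$, a target $b\in\R^n$, weights $w\in\R^n$ and $\gamma\in[0,1]$, minimize
\[
(1-\gamma)\cdot L_{\mathrm{reality}}(x)+\gamma\cdot L_{\mathrm{creativity}}(x)+\tfrac12\|\diag(w)Ax\|_2^2 .
\]
The first loss is half the squared distance from the softmax of $Ax$ to $b$. The second is the negative entropy of that softmax.
\end{definition}

Their convergence proof computes the entropy Hessian entry by entry and bounds its low-rank and diagonal parts. It then proves Lipschitz bounds for seven matrix functions, imports the corresponding analysis of the squared loss from \cite{dls23}, and applies two lemmas on approximate Newton steps from \cite{lsz23}. This leads to the question:
\begin{center}
{\it How much do we need to know about the Hessian to minimize this loss?}
\end{center}
Except at extreme numerical scales, one bound on a directional second derivative is enough.

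\subsection{Our Result}

\begin{theorem}[Informal version of Theorems~\ref{thm:cold} and~\ref{thm:main}]\label{thm:informal}
Under the hypotheses of the main theorem of \cite{ssz23}, a randomized algorithm outputs $\wt x$ with $\|\wt x-x^*\|_2\le\epsilon$ with probability at least $1-\delta$. It uses $\lceil\log(\|x_0-x^*\|_2/\epsilon)\rceil$ iterations, each of $(\nnz(A)+d^\omega)\poly(\log(n/\delta))$ unit-cost operations. Every iteration after the first costs only $O(\nnz(A)+d^2)$. Linear convergence also holds from the origin, with no warm start.
\end{theorem}

The machine model matters in one case. Like \cite{ssz23}, we count exact real operations at unit cost. Our main argument has a one-time cost $O((\nnz(A)+d^2)\log(2+K))$, where $K$ is a scale parameter defined in Theorem~\ref{thm:main}. This fits in the stated budget unless \emph{both} $1/\epsilon$ and the scale of the input exceed $\exp(\poly(\log(n/\delta)))$. For such inputs we remove the cost by applying the floor operation to very long numbers. That step is a statement about operation counts only, and we do not know how to remove the cost without it.

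\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:formulation} defines the loss and locates its minimizer. Section~\ref{sec:overview} outlines the proof. Section~\ref{sec:hessian} states the Hessian bounds, Section~\ref{sec:newton} states the convergence theorems, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Softmax Regression}
The approach of \cite{ssz23} comes from work on exponential regression \cite{lsz23} and softmax regression \cite{dls23}. Deng, Li and Song \cite{dls23} already observe that large weights make the regularizer a spectral approximation of the Hessian, so that it suffices to sparsify the regularizer. We build on that idea, but use no lemma from these three papers.

\paragraph{Newton Method and Sketching}
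Newton's method with a frozen matrix is the classical chord method \cite{k95}. Preconditioning with a single sketch is standard for least squares \cite{rt08}, and sketched Newton steps are studied in \cite{pw17}. Ye, Luo and Zhang \cite{ylz21} analyze such steps in the Hessian norm. Marteau-Ferey, Bach and Rudi \cite{mbr19} note that one sketch serves a whole ellipsoid on which the Hessians are comparable. Bounding derivatives along a line by central moments is familiar from generalized self-concordance; see \cite{b10}. Our contribution is the localization and the derivative estimate that let these standard tools handle this loss directly.

\paragraph{The Euclidean Shrinking Lemma}
Lemma I.4 of \cite{ssz23}, quoted from \cite{lsz23}, asserts that near the optimum a Newton step with a $(1\pm0.01)$-approximate Hessian shrinks the Euclidean error. This is false in general. Take the loss $\frac12x^\top Hx$ with
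\[
H=\begin{pmatrix}1&0\\0&10^{-8}\end{pmatrix},\qquad
\wt H=\begin{pmatrix}1&10^{-6}\\10^{-6}&10^{-8}\end{pmatrix}.
\]
Then $0.99H\preceq\wt H\preceq1.01H$. Yet for $x=(r,0)$ with any $r>0$, the second coordinate of $x-\wt H^{-1}Hx$ exceeds $100r$. This is why a scale parameter appears in our analysis and not in that of \cite{ssz23}.

\paragraph{Unit-Cost Arithmetic}
With unit-cost integer division, matrices can be multiplied in quadratic time by packing their entries into long integers \cite[Observation 16]{lz07}, \cite{ls14}. For extreme scales we use, and prove, a sparse version of this trick.

\section{Preliminary}\label{sec:prelim}

\paragraph{Basic}
Logarithms are natural. The all-ones vector is $\one$, and $\circ$ is the entrywise product. Powers, $\exp$, $\log$ and $\lfloor\cdot\rfloor$ act on vectors entrywise. The notation $\wt O$ hides factors of $\poly(\log(n/\delta))$.

\paragraph{Norms}
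We write $\|B\|$ for the spectral norm and $\sigma_{\min}(A):=\min_{\|x\|_2=1}\|Ax\|_2$. For $Q\succ0$, let $\|x\|_Q:=(x^\top Qx)^{1/2}$.

\paragraph{Input sparsity and running time}
Real arithmetic, comparisons, $\exp$, $\log$ and random bits have unit cost. We say explicitly when the floor operation is used. The number of nonzero entries of $A$ is $\nnz(A)$. As usual we take $\nnz(A)\ge n$; otherwise add $n$, the time to read $b$ and $w$. Multiplying $d\times d$ matrices takes $O(d^\omega)$ time, so inverting a positive definite one takes $\wt O(d^\omega)$ time \cite{s69}.

\paragraph{Subspace embedding}
Apart from fast matrix arithmetic, we cite one result without proof.

\begin{lemma}[Cohen \cite{c16}, improving \cite{nn13}; distortion fixed to $1/12$]\label{lem:sketch}
Let $\delta\in(0,1/2)$. There is a random matrix $S$ with $n$ columns, $O(d\log(d/\delta))$ rows and $O(\log(d/\delta))$ nonzero entries per column, which can be sampled in $\wt O(n)$ time, such that every fixed $U\in\R^{n\times d}$ with orthonormal columns satisfies
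\[
\Pr[\|U^\top S^\top SU-I_d\|\le1/12]\ge1-\delta .
\]
\end{lemma}

\section{Reality and Creativity Formulation}\label{sec:formulation}

Section~\ref{sec:loss} writes the loss as a function of $z=Ax$. Section~\ref{sec:small} bounds its minimizer.

\subsection{The Loss Function}\label{sec:loss}

\begin{definition}[Loss function \cite{ssz23}]\label{def:loss}
For $z\in\R^n$, let $p=p(z):=\exp(z)/\langle\exp(z),\one\rangle$ and
\[
\phi(z):=\frac{1-\gamma}{2}\|p-b\|_2^2+\gamma\langle p,\log p\rangle .
\]
Let $W:=\diag(w)$ and $Q:=A^\top W^2A$. The loss and its Hessian are
\[
L(x):=\phi(Ax)+\tfrac12x^\top Qx,\qquad H(x):=Q+A^\top\nabla^2\phi(Ax)A .
\]
\end{definition}

In the notation of \cite{ssz23}, $L=(1-\gamma)L_{\exp}-\gamma L_{\ent}+L_{\reg}$.

\begin{definition}[Admissible instance]\label{def:admissible}
An instance is \emph{admissible} with parameter $l>0$ if
\begin{itemize}
\item $\gamma\in[0,1]$, $b\ge0$ entrywise, and $\|b\|_1\le1$;
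\item $\sigma_{\min}(A)>0$ and $w_i^2\ge36+l/\sigma_{\min}(A)^2$ for every $i$.
\end{itemize}
\end{definition}

From now on the instance is admissible. The condition on the weights gives
\begin{equation}\label{eq:Q}
Q\succeq36A^\top A+lI_d,\qquad\text{so}\qquad
\|Ax\|_2\le\|x\|_Q/6\quad\text{and}\quad\|x\|_2\le\|x\|_Q/\sqrt l .
\end{equation}
Since $\phi$ is smooth and bounded, $L$ has a global minimizer $x^*$, and $\nabla L(x^*)=0$.

\subsection{The Minimizer is Small}\label{sec:small}

\begin{fact}\label{fac:small}
We have $\|x^*\|_Q\le1$.
\end{fact}
\begin{proof}
The distribution $p(0)=\one/n$ minimizes $\langle p,\log p\rangle$, and the squared loss is nonnegative. Hence $L(x^*)\le L(0)$ gives $\|x^*\|_Q\le\|\one/n-b\|_2$. The vector $b$ is a convex combination of $0$ and the standard basis vectors, each of which is within distance $1$ of $\one/n$.
\end{proof}

\section{Technique Overview}\label{sec:overview}

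\paragraph{The Logarithm Cancels}
The vectors $\log p$ and $z$ differ by a multiple of $\one$, and every derivative of $p$ is orthogonal to $\one$. So along any line the derivative of $\phi$ is
\[
\phi'=\langle p',s\rangle,\qquad s:=(1-\gamma)(p-b)+\gamma z .
\]
This treats both losses at once and leaves no logarithm to estimate.

\paragraph{Hessian is Almost Constant}
By Fact~\ref{fac:small}, we only need to consider $\|z\|_\infty\le1$. There the entries of $s$ lie in $[-1,1]$, and the product rule gives $|\phi''|\le3$ in every unit direction. Hence $H(x)$ is within a factor $1\pm1/12$ of $Q$.

\paragraph{Approximate Newton Method}
One sketch of $Q$ therefore approximates every Hessian we meet. Each step shrinks the error by a factor of $5$ in the norm $\|\cdot\|_Q$. We convert to the Euclidean norm only once, at the price of about $\log K$ extra steps.

\paragraph{Extreme Scales}
If $K$ is large, then $x_0$ must be close to $x^*$. We then freeze an accurate copy of $H(x_0)$ in place of the sketch, and the same iteration contracts directly in the Euclidean norm.

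\section{Properties of Hessian}\label{sec:hessian}

Let $\Omega:=\{x\in\R^d:\|Ax\|_\infty\le1\}$. The main argument uses only Section~\ref{sec:constant}. Section~\ref{sec:extra} is for extreme scales.

\subsection{Hessian is Almost Constant}\label{sec:constant}

\begin{lemma}\label{lem:constant}
Every $x\in\Omega$ satisfies
\begin{itemize}
\item Part 1. $\|Q^{-1/2}H(x)Q^{-1/2}-I_d\|\le1/12$.
\item Part 2. $H(x)\succeq lI_d$.
\end{itemize}
\end{lemma}

\subsection{Hessian is Lipschitz and Computable}\label{sec:extra}

\begin{lemma}\label{lem:extra}
Let $x,y\in\Omega$ and $\eta>0$.
\begin{itemize}
\item Part 1. $\|H(x)-H(y)\|\le39\|A\|^3\|x-y\|_2$.
\item Part 2. Using the floor operation, a symmetric $P$ with $\|P-H(x)\|\le\eta$ can be computed in $O(\nnz(A)+d^2)$ operations.
\end{itemize}
\end{lemma}

\section{Approximate Newton Method}\label{sec:newton}

\begin{definition}[Chord step]
For an invertible $P\in\R^{d\times d}$, the chord step is
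\[
y_{k+1}:=y_k-P^{-1}\nabla L(y_k).
\]
\end{definition}

Our first theorem needs no warm start and no bound on $\|A\|$.

\begin{theorem}[Convergence with one sketch]\label{thm:cold}
Let $P:=(SWA)^\top(SWA)$, with $S$ from Lemma~\ref{lem:sketch}. With probability at least $1-\delta$:
\begin{itemize}
\item Part 1. For every $y_0$ with $\|y_0-x^*\|_Q\le1$, in particular for $y_0=0$,
\[
\|y_k-x^*\|_2\le5^{-k}\,\|y_0-x^*\|_Q/\sqrt l\qquad\text{for all }k\ge0 .
\]
\item Part 2. Computing $P^{-1}$ takes $\wt O(\nnz(A)+d^\omega)$ time. Each step then takes $O(\nnz(A)+d^2)$ time.
\end{itemize}
\end{theorem}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Consider an admissible instance, and suppose that
\begin{itemize}
\item $R\ge1$, $\|A\|\le R$ and $M\ge40R^3$;
\item $r:=\|x_0-x^*\|_2$ satisfies $Mr\le0.1\,l$;
\item $\epsilon,\delta\in(0,0.1)$ and $r>\epsilon$ (otherwise return $x_0$).
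\end{itemize}
Let $K:=\min\{R\|w\|_\infty,1/r\}/\sqrt l$. Algorithm~\ref{alg:main} runs $T:=\lceil\log(r/\epsilon)\rceil$ iterations, and its output satisfies
\[
\Pr[\|\wt x-x^*\|_2\le\epsilon]\ge1-\delta .
\]
Each iteration takes $O(\nnz(A)+d^2)$ time. The first also carries a set-up cost, which is
\begin{itemize}
\item Part 1. $\wt O(\nnz(A)+d^\omega)+O((\nnz(A)+d^2)\log(2+K))$ without the floor operation;
\item Part 2. $\wt O(\nnz(A)+d^\omega)$, for every $K$, with the floor operation.
\end{itemize}
\end{theorem}

These hypotheses follow from either version of the main theorem of \cite{ssz23} (Theorem 7.2 there, or its restatement, Theorem J.1). In place of our $36$, the two versions have $100(1-\gamma)+100\gamma\log^2n$ and $100$. Both exceed $48$ when $n\ge2$. When $n=1$, $\phi$ is constant and $x^*=0$. Their $M=\exp(\Theta(R^2+\log n))$ is specified in Theorem J.1 as $n^2\exp(30R^2)$, which exceeds $40R^3$. We do not need their assumption $\|x^*\|_2\le R$. As in \cite{ssz23}, the algorithm is given $r$.

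Since $l\ge10Mr\ge r>\epsilon$, we have
\[
K\le\min\{R\|w\|_\infty/\sqrt l,\ \epsilon^{-3/2}\}.
\]
So Part 1 already gives the running time claimed in \cite{ssz23} if either of these two quantities is at most $\exp(\poly(\log(n/\delta)))$. Part 2 gives it for all inputs.

\section{Conclusion}\label{sec:conclusion}

Under the weights assumed in \cite{ssz23}, the loss is nearly quadratic on an ellipsoid that contains both the origin and the minimizer. A single sketch and a contraction argument therefore minimize it. We leave open whether the one-time $\log K$ cost can be removed without the floor operation.

\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{app:gradient} computes the gradient, Section~\ref{app:hessian} bounds the Hessian, and Section~\ref{app:newton} analyzes the chord step. Section~\ref{app:extra} proves the lemma for extreme scales. Section~\ref{app:main} proves the main theorem.

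\section{Gradient}\label{app:gradient}

Fix $z,v\in\R^n$ with $\|v\|_2\le1$. Primes denote derivatives in $t$ along the line $z+tv$. At each point of the line, define $s$ as in Section~\ref{sec:overview}, and let
\[
u:=v-\langle p,v\rangle\one,\qquad \mu_k:=\langle p,u^k\rangle,\qquad J:=\diag(p)-pp^\top .
\]
Then $\mu_1=0$, $\mu_2\le\langle p,v^2\rangle\le1$ and $\|u\|_\infty\le2$. Differentiating $\log p=z-\log\langle\exp(z),\one\rangle\cdot\one$ gives $(\log p)'=u$. Hence
\begin{equation}\label{eq:p}
p'=p\circ u=Jv,\qquad u'=-\langle p',v\rangle\one=-\mu_2\one,\qquad p''=p\circ(u^2-\mu_2\one).
\end{equation}

\begin{lemma}\label{lem:gradient}
We have $\phi'=\langle p',s\rangle$. Given $P^{-1}$, a chord step takes $O(\nnz(A)+d^2)$ time.
\end{lemma}
\begin{proof}
We have
\[
\phi'=(1-\gamma)\langle p',p-b\rangle+\gamma\langle p',\log p+\one\rangle=\langle p',s\rangle,
\]
where the second step holds because $\log p+\one-z$ is a multiple of $\one$ and $\langle p',\one\rangle=0$. Thus $\nabla L(x)=A^\top(Js+W^2z)$ at $z=Ax$. The vector $Js=p\circ s-\langle p,s\rangle p$ takes $O(n)$ time.
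\end{proof}

\section{Hessian is Almost Constant}\label{app:hessian}

\begin{proof}[Proof of Lemma~\ref{lem:constant}]
Let $z=Ax$, so $\|z\|_\infty\le1$. By \eqref{eq:p}, Cauchy--Schwarz and the triangle inequality,
\[
\|p'\|_1\le\sqrt{\mu_2}\le1,\qquad\|p''\|_1\le2\mu_2\le2 .
\]
The vectors $s=(1-\gamma)(p-b)+\gamma z$ and $s'=(1-\gamma)p'+\gamma v$ are convex combinations of points of $[-1,1]^n$. So $\|s\|_\infty\le1$ and $\|s'\|_\infty\le1$, and Lemma~\ref{lem:gradient} gives
\[
|\phi''|=|\langle p'',s\rangle+\langle p',s'\rangle|\le2+1=3 .
\]
Thus $\|\nabla^2\phi(z)\|\le3$, and $-3A^\top A\preceq H(x)-Q\preceq3A^\top A$. Both parts now follow from \eqref{eq:Q}.
\end{proof}

\section{Newton Step}\label{app:newton}

\begin{lemma}[Folklore]\label{lem:chord}
Fix a norm on $\R^d$, a closed ball $\mathcal B$ about $x^*$ in that norm, and $\rho\le1$. Suppose $I_d-P^{-1}H(x)$ has operator norm at most $\rho$ for all $x\in\mathcal B$. Then the chord step maps $\mathcal B$ into itself and multiplies the distance to $x^*$ by at most $\rho$.
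\end{lemma}
\begin{proof}
Let $y\in\mathcal B$ and $h:=y-x^*$. Since $\nabla L(x^*)=0$,
\[
y-P^{-1}\nabla L(y)-x^*=\int_0^1\bigl(I_d-P^{-1}H(x^*+th)\bigr)h\,\mathrm{d}t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cold}]
{\bf Proof of Part 1.}
Let $\wh P:=Q^{-1/2}PQ^{-1/2}$. Lemma~\ref{lem:sketch} with $U=WAQ^{-1/2}$ gives $\|\wh P-I_d\|\le1/12$ with probability at least $1-\delta$. Assume this event.

Let $\mathcal B:=\{x:\|x-x^*\|_Q\le1\}$. By Fact~\ref{fac:small} and \eqref{eq:Q}, we have $0\in\mathcal B\subseteq\Omega$. For $x\in\mathcal B$, let $\wh H:=Q^{-1/2}H(x)Q^{-1/2}$. The operator norm of $I_d-P^{-1}H(x)$ with respect to $\|\cdot\|_Q$ is
\[
\|\wh P^{-1}(\wh P-\wh H)\|\le\frac{12}{11}\Bigl(\frac1{12}+\frac1{12}\Bigr)<\frac15,
\]
where the first step uses Part 1 of Lemma~\ref{lem:constant}. Lemma~\ref{lem:chord} gives $\|y_k-x^*\|_Q\le5^{-k}\|y_0-x^*\|_Q$, and \eqref{eq:Q} gives the Euclidean bound.

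{\bf Proof of Part 2.}
By the sparsity of $S$, forming $SWA$ takes $\wt O(\nnz(A)+d^2)$ time. Computing $P^{-1}$ then takes $O(\log(d/\delta))$ products of $d\times d$ matrices and one inversion. Lemma~\ref{lem:gradient} gives the cost of a step.
\end{proof}

\section{Hessian at Extreme Scales}\label{app:extra}

This section is used only for Part 2 of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
{\bf Proof of Part 1.}
From \eqref{eq:p} we get $\mu_2'=\mu_3$ and $p'''=p\circ(u^3-3\mu_2u-\mu_3\one)$. Since $\langle p,|u|^3\rangle\le2\mu_2\le2$, we have $\|p'''\|_1\le2+3+2=7$. Also $\|s''\|_\infty\le\|p''\|_1\le2$. On the cube $\|z\|_\infty\le1$, the bounds of Section~\ref{app:hessian} give
\[
|\phi'''|=|\langle p''',s\rangle+2\langle p'',s'\rangle+\langle p',s''\rangle|\le7+4+2=13 .
\]
So $c(v):=\nabla^3\phi(z)[v,v,v]$ satisfies $|c(v)|\le13\|v\|_2^3$ for all $v$. For unit vectors $a$ and $v$,
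\[
6\,|\nabla^3\phi(z)[a,v,v]|=|c(a+v)+c(a-v)-2c(a)|\le18\cdot13 .
\]
Hence $\nabla^2\phi$ is $39$-Lipschitz on the cube, and the claim follows from the formula for $H$.

{\bf Proof of Part 2.}
By \eqref{eq:p}, $\langle p'',s\rangle=\langle Js,u^2\rangle$ and $u=(I_n-\one p^\top)v$. The identity $\phi''=\langle p'',s\rangle+\langle p',s'\rangle$ therefore reads
\[
\nabla^2\phi=(I_n-p\one^\top)\diag(Js)(I_n-\one p^\top)+(1-\gamma)J^2+\gamma J .
\]
Expanding writes this as a diagonal matrix $D$ plus $O(1)$ outer products, whose factors take $O(n)$ time to find. The outer products contribute terms to $H(x)$ that we compute exactly in $O(\nnz(A)+d^2)$ time. It remains to compute $A^\top B$ to entrywise error $\eta/d$, where $B:=(W^2+D)A$. The spectral error is then at most $\eta$, and symmetrizing does not increase it.

Choose an integer $\beta$ that bounds the absolute values of all entries of $A$ and $B$, and an integer $m\ge2nd\beta/\eta$. Round entrywise to get $X:=\lfloor mA\rfloor$ and $Y:=\lfloor mB\rfloor$. Each has at most $\nnz(A)$ nonzero entries, of absolute value at most $m\beta$. Let $G:=X^\top Y$. Then $G/m^2$ is entrywise within $2n\beta/m\le\eta/d$ of $A^\top B$.

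The entries of $G$ are integers in $[-C,C]$, where $C:=nm^2\beta^2$. Let $N:=2C+1$ and $q:=(1,N,\dots,N^{d-1})^\top$. Compute $Gq=X^\top(Yq)$ in $O(\nnz(A))$ operations. For each $j$, the integer
\[
(Gq)_j+C\sum_{k=1}^dq_k=\sum_{k=1}^d(G_{j,k}+C)N^{k-1}
\]
has base-$N$ digits $G_{j,k}+C$. So $d^2$ divisions with remainder recover $G$.
\end{proof}

\section{Main Result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:gradient} gives the cost of an iteration. We check the accuracy and the set-up cost in each branch of Algorithm~\ref{alg:main}.

{\bf Proof of Part 1.}
The algorithm takes the first branch. We have $\|x_0-x^*\|_Q\le R\|w\|_\infty r$, and $\|0-x^*\|_Q\le1$ by Fact~\ref{fac:small}. So the chosen starting point satisfies
\[
\|y_0-x^*\|_Q\le\min\{R\|w\|_\infty r,\,1\}=\sqrt l\,Kr .
\]
By Theorem~\ref{thm:cold}, with probability at least $1-\delta$,
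\[
\|\wt x-x^*\|_2\le5^{-k_0-T}Kr\le e^{-T}r\le\epsilon .
\]
The set-up consists of computing $P^{-1}$ and taking $k_0=O(\log(2+K))$ steps.

{\bf Proof of Part 2.}
If $K\le n/\delta$, Part 1 applies. Otherwise $K>1$, so $lr^2<1$ and
\[
400R^3r^3\le10Mr^3\le lr^2<1 .
\]
Thus $Rr<1/7$. Let $\mathcal B:=\{x:\|x-x^*\|_2\le r\}$, which contains $x_0$. By Fact~\ref{fac:small} and \eqref{eq:Q}, every $x\in\mathcal B$ has $\|Ax\|_2\le1/6+1/7$. Hence $\mathcal B\subseteq\Omega$.

The algorithm computes $P$ with $\|P-H(x_0)\|\le l/20$, so $P\succeq\frac{19}{20}lI_d$ by Part 2 of Lemma~\ref{lem:constant}. For $x\in\mathcal B$,
\[
\|I_d-P^{-1}H(x)\|\le\frac{20}{19l}\Bigl(\frac l{20}+2Mr\Bigr)\le\frac5{19}<\frac1e,
\]
where the first step uses Part 1 of Lemma~\ref{lem:extra}, and the second uses $Mr\le0.1\,l$. Lemma~\ref{lem:chord} gives $\|\wt x-x^*\|_2\le e^{-T}r\le\epsilon$. By Part 2 of Lemma~\ref{lem:extra}, computing and inverting $P$ takes $\wt O(\nnz(A)+d^\omega)$ operations.
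\end{proof}

\begin{algorithm}[!ht]
\caption{Chord method for the creativity and reality loss.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Solve}{$A,b,w,\gamma,x_0,r,R,l,\epsilon,\delta$}
  \State $K\gets\min\{R\|w\|_\infty,1/r\}/\sqrt l$
  \If{$K\le n/\delta$, or the floor operation is unavailable}
    \State $P\gets(SWA)^\top(SWA)$, and compute $P^{-1}$ \Comment{Theorem~\ref{thm:cold}}
    \State $y\gets x_0$ if $R\|w\|_\infty r\le1$, and $y\gets0$ otherwise
    \State Apply $k_0:=\max\{0,\lceil\log K\rceil\}$ chord steps to $y$
  \Else
    \State Compute $P$ with $\|P-H(x_0)\|\le l/20$, and compute $P^{-1}$ \Comment{Lemma~\ref{lem:extra}}
    \State $y\gets x_0$
  \EndIf
  \For{$t=1,\dots,\lceil\log(r/\epsilon)\rceil$}
    \State $y\gets y-P^{-1}\nabla L(y)$ \Comment{Lemma~\ref{lem:gradient}}
  \EndFor
  \State \Return $\wt x\gets y$
\EndProcedure
\end{algorithmic}
\end{algorithm}

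\end{document}
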